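# The Price of Constraints in Random Projections for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutsidis and Drineas approximate an $n\times d$ Nonnegative Least Squares (NNLS) problem by projecting it to $r$ rows. They observe that the method accepts any constraint, and they propose extending it to several right hand sides. We ask whether a constraint can make the projection less accurate than it is for ordinary least squares.

For one right hand side and a uniformly random projection, no convex constraint can. For all $d<r<n$, the approximation ratio is stochastically dominated by the unconstrained ratio. This determines exactly the best worst-case error distribution that an oblivious projection can achieve for NNLS.

For two right hand sides the answer changes. Adding one linear equation to an NNLS problem can raise the relative error from order $d/(r-d)$ to order $rd/(r-d)^2$. No oblivious projection avoids this, and the larger order is achievable for all convex constraints and any number of right hand sides.

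## 1 Introduction

We study the following family of problems.

**Definition 1 [Constrained Least Squares].** Given $A\in\mathbb R^{n\times d}$ of rank $d$, a matrix $B\in\mathbb R^{n\times m}$ and a nonempty closed convex set $\mathcal C\subseteq\mathbb R^{d\times m}$, find
$$X_{opt}=\arg\min_{X\in\mathcal C}\|AX-B\|_F^2 .$$

When $m=1$ we write $b$ and $x$. NNLS is the case $\mathcal C=\{x\ge0\}$.

A *sketch* is a random $r\times n$ matrix $S$ of rank $r$ whose distribution does not depend on the input. The random projection method returns a minimizer $\tilde X$ of $\|S(AX-B)\|_F$ over $\mathcal C$. Its approximation ratio is
$$\rho=\frac{\|A\tilde X-B\|_F^2}{\|AX_{opt}-B\|_F^2}.$$
We assume that the denominator is positive; otherwise the method is exact whenever $SA$ has rank $d$. The *Haar sketch* has orthonormal rows spanning a uniformly random subspace.

Boutsidis and Drineas [4] proved $\rho\le1+\epsilon$ for NNLS using a Hadamard sketch with about $d/\epsilon^2$ rows, up to logarithms. They also reported that $r=d+20$ works in practice. That choice lies outside the range of their bound, and sharp analyses of the unconstrained problem use a closed form for the solution, which NNLS lacks.

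It is not clear in advance whether a constraint helps in this range. It shrinks the set of possible outputs. However, it also makes the gradient at $X_{opt}$ nonzero, so an error in the solution can change the cost to first order. Our two theorems settle the worst case.

For $0\le k<r<n$, define
$$R_k=1+\beta\,\frac{\chi^2_k}{\chi^2_{r-k+1}},\qquad \beta\sim\mathrm{Beta}\Big(\frac{n-r}2,\frac{r-k}2\Big),$$
where the three variables are independent. By Lemma 1 below, $R_d$ is the ratio of the Haar sketch on an unconstrained problem with $m=1$.

**Theorem 1.** *Let $m=1$ and $1\le d<r<n$.*

*(i) For the Haar sketch, every input $(A,b,\mathcal C)$ and every $\tau$,*
$$\Pr(\rho>\tau)\le\Pr(R_d>\tau).$$
*In particular, if $r\ge d+2$, then*
$$\mathbf E\rho\ \le\ \mathbf ER_d=1+\frac{n-r}{n-d}\cdot\frac d{r-d-1}.\tag{1}$$

*(ii) For every sketch and every $\tau$, we have $\sup\Pr(\rho>\tau)\ge\Pr(R_d>\tau)$ and $\sup\mathbf E\rho\ge\mathbf ER_d$. The suprema are over NNLS inputs.*

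Thus the Haar sketch is minimax optimal for NNLS at every quantile. Bound (1) also holds for NNLS with any number of right hand sides, because $\rho$ is then a fixed convex combination of the ratios of the columns. It fails once the columns are coupled.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $\gamma_1,\gamma_2>0$ such that the following hold whenever $r\ge d+2$ and $n\ge2r$.*

*(i) For the Haar sketch, every $m$ and every input, with probability at least $1-\delta$,*
$$\rho\le1+\gamma_1\frac{rd}{(r-d)^2}.$$

*(ii) For every sketch there is an input with $m=2$, whose constraints are $X\ge0$ and at most one linear equation, such that with probability at least $1-\delta$,*
$$\rho\ge1+\gamma_2\frac{rd}{(r-d)^2}.$$

At $r=d+20$, the best achievable worst-case ratio is therefore of order $d$ for one right hand side and of order $d^2$ for two. For $r\ge2d$ the two relative errors have the same order.

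Section 2 fixes notation and reviews earlier work. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 Background and related work

We write $\|\cdot\|$ for the Euclidean and spectral norms and $G^+$ for the pseudoinverse. A Gaussian matrix has independent $N(0,1)$ entries. We use four standard facts; see [13] for the distribution theory.

**(F1)** Let $G\in\mathbb R^{N\times k}$ and $g\in\mathbb R^N$ be independent and Gaussian, with $N\ge k$. Then $\|G^+g\|^2\sim\chi^2_k/\chi^2_{N-k+1}$, and $G^+g$ has density
$$\frac{\Gamma(\frac{N+1}2)}{\pi^{k/2}\,\Gamma(\frac{N-k+1}2)}\,(1+\|x\|^2)^{-(N+1)/2}.$$

**(F2)** The projection of a unit vector of $\mathbb R^N$ on a uniformly random $k$-dimensional subspace has squared length distributed as $\mathrm{Beta}(\frac k2,\frac{N-k}2)$.

**(F3)** (Gauss–Markov.) For any matrices with $ZG=I$, we have $ZZ^T\succeq G^+(G^+)^T$.

**(F4)** For $G$ as in (F1), $\Pr(\|G\|>\sqrt N+\sqrt k+t)\le e^{-t^2/2}$ for $t\ge0$. Also, $\Pr\big(\|G^+\|>et\sqrt N/(N-k+1)\big)\le1/t$ for $t\ge1$ [10, Appendix A].

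### 2.1 Random projections for unconstrained problems

Relative error bounds for oblivious sketches go back to [8, 17]. Bartan and Pilanci [3] computed $\mathbf E\rho$ for Gaussian sketches, and Dobriban and Liu [7] gave asymptotic formulas for Haar sketches.

The closest work is that of Epperly and Webber [9]. Without constraints, they prove that the Haar sketch attains (1) with equality and that no sketch has a smaller worst-case mean. Theorem 1(ii) is a routine distributional version of their lower bound. The new part of Theorem 1 is (i).

### 2.2 Random projections for constrained problems

Pilanci and Wainwright [16] showed that $O(w^2/\epsilon^2)$ sub-Gaussian rows give $\rho\le1+\epsilon$. Here $w$ is the Gaussian width of the image under $A$ of the tangent cone at the optimum. Sparse sketches are treated in [5, 6]. These bounds adapt to the instance, but their unspecified constants prevent an exact comparison with the unconstrained problem.

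Oymak, Thrampoulidis and Hassibi [14, 15] give asymptotically sharp bounds for Gaussian measurements of a feasible signal with independent noise. In our setting this corresponds to an optimal residual orthogonal to the range of $A$. For NNLS, that holds only when all Lagrange multipliers vanish. In the Gaussian sequence model, Al-Ghattas [1] shows that tightening a convex constraint can increase the risk.

Our proof splits the law of the solution by faces, as in the theory of conic intrinsic volumes [2]. Lemma 1 is in the spirit of the rotational integral formulas of [12]. Identity (8) is a weighted form, for polytopes, of the Minkowski integral formulas [11].

## 3 A random projection algorithm for one right hand side

### 3.1 The algorithm

> **Input:** $A$, $b$, $\mathcal C$, and an integer $r$ with $d<r<n$.
>
> 1. Draw a Gaussian matrix $G\in\mathbb R^{r\times n}$.
> 2. Orthonormalize its rows to obtain $S$.
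> 3. Return $\tilde x=\arg\min_{x\in\mathcal C}\|S(Ax-b)\|$.

Let $P=S^TS$. The residual $v=A\tilde x-b$ minimizes $\|Pv\|$ over the convex set $A\mathcal C-b$. We will bound $\rho$ by $1/c^2$, where $c$ is the cosine of the angle between $v$ and a normal to this set at $v$. We then show that $c$ is stochastically smallest when the set is a hyperplane.

### 3.2 The proof of Theorem 1

Throughout this subsection, $q=r-k$ and $j=d-k$.

#### 3.2.1 The law of the solution and its normal

**Lemma 1.** *Let $L\subset\mathbb R^n$ be a subspace of dimension $k<r$, and let $v_0\perp L$ have length $h>0$. Let $v$ minimize $\|Pv\|$ over $v_0+L$, and put $\nu=Pv/\|Pv\|$. Then*
$$\|Pv\|^2/h^2\sim\mathrm{Beta}\Big(\frac q2,\frac{n-r}2\Big),\qquad \|v\|^2/h^2\sim R_k.$$
*On the product of $v_0+L$ and the unit sphere of $L^\perp$, the pair $(v,\nu)$ has density*
$$C\kappa_k\,t^{q-1}(h^2-t^2)(\|v\|^2-t^2)^{-(r+1)/2}\,\mathbf 1_{t>0}.\tag{2}$$
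*Here $t=\langle v,\nu\rangle$, $\kappa_k=\Gamma(n-k-1)/\Gamma(r-k)$, and $C$ depends only on $n$ and $r$.*

*Proof.* Condition on $G|_L$. Rotate the rows of $G$ so that the last $q$ rows, denoted $G_2$, vanish on $L$. Call the other rows $G_1$. The restrictions of $G_1$ and $G_2$ to $L^\perp$ are Gaussian and independent of each other and of $G|_L$.

Let $z$ be the projection of $v_0$ on the row space of $G_2$, and set
$$y=-(G_1|_L)^{-1}G_1(v_0-z)\in L.$$
Then $G(v_0+y-z)=0$, so $P(v_0+y)=z\perp L$. Hence $v=v_0+y$, $Pv=z$ and $t=\|z\|$.

By (F2), $t^2/h^2$ has the stated Beta law. The law of $\nu$ is invariant under rotations of $L^\perp$ that fix $v_0$. Its density on the hemisphere $t>0$ is therefore
$$\frac{\Gamma(\frac{n-k}2)\Gamma(\frac{n-k-1}2)}{\pi^{(n-k-1)/2}\,\Gamma(\frac q2)\Gamma(\frac{n-r}2)}\Big(\frac{t^2}{h^2-t^2}\Big)^{(q-1)/2}.$$
Given $z$, the vector $y$ is distributed as $\sqrt{h^2-t^2}\,(G|_L)^+g$. By (F1), $\|v\|^2/h^2\sim R_k$, and $y$ has conditional density
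$$\frac{\Gamma(\frac{r+1}2)}{\pi^{k/2}\,\Gamma(\frac{q+1}2)}\,(h^2-t^2)^{(q+1)/2}(\|v\|^2-t^2)^{-(r+1)/2}.$$
Multiply the two densities and apply the duplication formula for $\Gamma$ twice. ⋄

Fix a subspace $W\subset\mathbb R^n$ of dimension $d+1$. Call a polytope $K\subset W$ *generic* if it has dimension $d+1$ and the origin lies neither in $K$ nor in the affine hull of a proper face.

For a face $F$ of dimension $k\le d$, we use the following notation.

- $L_F$ is the direction space of $F$, and $v_F$ is the point of its affine hull nearest the origin.
- $\Sigma_F$ is the set of inner unit normals of $K$ along $F$, taken in $W$. It is a spherical polytope of dimension $j$.
- For $(v,\omega)\in F\times\Sigma_F$,
$$c=\frac{\langle v,\omega\rangle}{\|v\|},\qquad H=\frac{\|v_F\|^2}{\|v\|^2},\qquad d\mu_k=\|v\|^{-k}\,dv\,d\omega .$$

Zero-dimensional measures are counting measures. An integral against $\mu_k$ includes the sum over all $k$-faces. Note that $H=1$ at vertices and $H=c^2$ on facets.

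**Lemma 2.** *Let $v$ minimize $\|Pv\|$ over a generic polytope $K$, and let $\omega$ be the normalized projection of $Pv$ on $W$. Then*
$$\|v\|^2\le c^{-2}\operatorname{dist}(0,K)^2.$$
*On the $k$-faces, $(v,\omega)$ has density $(Hf_k(c)-cg_k(c))\mathbf 1_{c>0}$ with respect to $\mu_k$, where*
$$f_k=\kappa_kc^{q-1}J\big(\tfrac{q+j}2\big),\qquad g_k=\kappa_kc^{q}J\big(\tfrac{q+j}2+1\big),\tag{3}$$
$$J(a)=C'\int_0^1\eta^{a-1}(1-\eta)^{(n-d-3)/2}(1-\eta c^2)^{-(r+1)/2}\,d\eta ,$$
*and $C'$ depends only on $n,d,r$. Moreover, if $\sigma_d$ is the area of the unit sphere of $\mathbb R^d$, then $R_d^{-1/2}$ has density*
$$\sigma_d\,(cf_d-g_d)(1-c^2)^{(d-2)/2},\qquad0<c<1.\tag{4}$$

*Proof.* Since $r\ge d+1$, the map $P$ is almost surely injective on $W$. So $v$ is unique, it lies on the boundary of $K$, and $c>0$. By optimality, $\omega$ is an inner normal at $v$. Every $u\in K$ thus satisfies
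$$\|u\|\ge\langle u,\omega\rangle\ge\langle v,\omega\rangle=c\|v\|.$$

A point in the relative interior of $F$ is the minimizer over $K$ exactly when it is the minimizer over the affine hull of $F$ and its vector $\omega$ lies in $\Sigma_F$. We may therefore use (2) with $L=L_F$.

Write $\nu=\sqrt\eta\,\omega+\sqrt{1-\eta}\,\omega'$, where $\omega'$ is a unit vector of $W^\perp$. Then
$$t=\sqrt\eta\,c\|v\|,\qquad d\nu=\tfrac12\eta^{(j-1)/2}(1-\eta)^{(n-d-3)/2}\,d\eta\,d\omega\,d\omega'.$$
Integrating over $\eta$ and $\omega'$ gives (3).

The same computation applies to a hyperplane of $W$ at distance $h>0$ from the origin. There $c=h/\|v\|\sim R_d^{-1/2}$ by Lemma 1. In polar coordinates, the image of $\mu_d$ under $c$ is $\sigma_dc^{-1}(1-c^2)^{(d-2)/2}dc$. This gives (4). ⋄

The densities on faces of consecutive dimensions are related. For any family of functions $(f_k,g_k)_{k=0}^d$, define
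$$\Delta_k=(f_k-cg_k)-(cf_{k+1}-g_{k+1}),\qquad0\le k<d.$$

**Lemma 3.** *On $[0,1)$, the family (3) satisfies $\Delta_k\ge0$ and*
$$\Delta_k(0)=0,\qquad\Delta_k'=(j-1)f_{k+1}+kg_k.\tag{5}$$

*Proof.* Here $q\ge2$ and $j\ge1$. Put $a=(q+j-2)/2>0$ and $N=n-k-2$. Let $[\phi]$ denote $\kappa_k/N$ times the integral $J(a)$ with an extra factor $\phi$ in its integrand. Since $\kappa_{k+1}=\kappa_k(q-1)/N$,
$$f_k=Nc^{q-1}[\eta],\qquad g_k=Nc^q[\eta^2],$$
$$f_{k+1}=(q-1)c^{q-2}[1],\qquad g_{k+1}=(q-1)c^{q-1}[\eta].$$
Hence
$$\Delta_k=c^{q-1}\big[N\eta(1-\eta c^2)-(q-1)(1-\eta)\big].$$
The function $\eta^a(1-\eta)^{(n-d-1)/2}(1-\eta c^2)^{-(r-1)/2}$ vanishes at $\eta=0$ and $\eta=1$. Integrating its derivative gives
$$\big[(q+j-2)(1-\eta)(1-\eta c^2)-(n-d-1)\eta(1-\eta c^2)+(r-1)c^2\eta(1-\eta)\big]=0.$$
Add $c^{q-1}$ times this identity to $\Delta_k$, and use $N-(n-d-1)=j-1$ and $r-q=k$. The result is
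$$\Delta_k=(j-1)\,c^{q-1}[1-\eta c^2]+k\,c^{q+1}[\eta(1-\eta)].\tag{6}$$
This is nonnegative and vanishes at $c=0$. Next,
$$\frac d{dc}\Big(c^{q-1}[1-\eta c^2]\Big)=(q-1)c^{q-2}[1]+kc^q[\eta],$$
$$\frac d{dc}\Big(c^{q+1}[\eta(1-\eta)]\Big)=Nc^q[\eta^2]-(j-1)c^q[\eta].$$
The first formula is differentiation under the integral. For the second, use $c\,\partial_c=2\eta\,\partial_\eta$ on functions of $\eta c^2$ and integrate by parts. Substituting both into the derivative of (6) gives (5). ⋄

#### 3.2.2 An integral that does not depend on the polytope

Call a family $(f_k,g_k)_{k=0}^d$ on $[0,1]$ *balanced* if:

- its members are piecewise $C^1$, each piece being $C^1$ up to its endpoints;
- every $\Delta_k$ is continuous and satisfies (5), with the differential equation required outside a finite set.

Define
$$I_K=\sum_{k=0}^d\int_{c>0}(Hf_k-cg_k)\,d\mu_k,\qquad I_0=\sigma_d\int_0^1(cf_d-g_d)(1-c^2)^{(d-2)/2}\,dc .$$

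**Lemma 4.** *For every balanced family and every generic polytope $K$, we have $I_K=I_0$.*

*Proof.* **Step 1: families with $I_K=0$.** Let $\psi_0,\dots,\psi_{d-1}$ be continuous and piecewise $C^1$ on $[0,1]$, with $\psi_k(0)=0$. Extend them by zero to $c<0$, and put $\psi_{-1}=\psi_d=0$. We show that $I_K=0$ for the family
$$f_k^\psi=\psi_k'-c\psi_{k-1}'-k\psi_{k-1},\qquad g_k^\psi=c\psi_k'+j\psi_k-\psi_{k-1}'.\tag{7}$$

Fix $k<d$. On each $(k+1)$-face $F'$, with $\omega\in\Sigma_{F'}$ fixed, consider the vector field
$$\psi_k(c)\,\|v\|^{-k-1}(v-v_{F'}).$$
Its divergence in $v$ is $\|v\|^{-k-1}\big((k+1)H\psi_k-c(1-H)\psi_k'\big)$.

On $\Sigma_F$, for each $k$-face $F$ and with $v\in F$ fixed, consider the tangent field
$$\psi_k(c)\,\|v\|^{-k-1}\big(v_F-\langle v,\omega\rangle\omega\big).$$
Its spherical divergence in $\omega$ is $\|v\|^{-k}\big((H-c^2)\psi_k'-jc\psi_k\big)$.

Both fields are Lipschitz. The divergence formulas hold almost everywhere, because genericity makes the level sets of $c$ null.

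Apply the divergence theorem to both fields, and integrate over the variable that was held fixed. In each case the boundary pieces are the sets $F\times\Sigma_{F'}$ with $F\subset F'$.

Let $e\in L_{F'}$ be the unit vector that is orthogonal to $L_F$ and points into $F'$. It is the inner normal of $F'$ along $F$. It is also the inner normal of $\Sigma_F$ along $\Sigma_{F'}$. On $F\times\Sigma_{F'}$, both fields have inner product $\psi_k(c)\|v\|^{-k-1}\langle v,e\rangle$ with $e$. The boundary terms are therefore equal, and
$$\int\big((H-c^2)\psi_k'-jc\psi_k\big)\,d\mu_k=\int\big((k+1)H\psi_k-c(1-H)\psi_k'\big)\,d\mu_{k+1}.\tag{8}$$
The sum over $k$ of the left side minus the right side is $I_K$ for the family (7). So that integral is zero.

**Step 2: reduction to $I_0=0$.** Consider the family (3) with ambient dimension $r+d+6$ in place of $n$. By dominated convergence it is $C^1$ on $[0,1]$, so it is balanced by Lemma 3. It has $I_K=I_0=1$ by Lemma 2. After subtracting a multiple of it, we may assume that the given family has $I_0=0$.

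**Step 3: the given family has the same integrand as a family (7).** Put
$$\psi_{d-1}(c)=(1-c^2)^{-d/2}\int_0^c\big(tf_d(t)-g_d(t)\big)(1-t^2)^{(d-2)/2}\,dt .$$
Since $I_0=0$, we may replace $\int_0^c$ by $-\int_c^1$. The substitution $t=1-(1-c)s$ then shows that $\psi_{d-1}$ is $C^1$ up to $c=1$.

For $k=d-1,\dots,1$, define $\psi_{k-1}$ by
$$\Delta_k=-k\psi_{k-1}+(k+1-j)c\psi_k+(j-1)\psi_{k+1}.\tag{9}$$
These functions satisfy the assumptions of Step 1. From (7),
$$f^\psi_k-cg^\psi_k=(1-c^2)\psi_k'-k\psi_{k-1}-jc\psi_k,$$
$$cf^\psi_{k+1}-g^\psi_{k+1}=(1-c^2)\psi_k'-(k+1)c\psi_k-(j-1)\psi_{k+1}.$$
So $\Delta_k^\psi$ equals the right side of (9) for every $0\le k<d$. Differentiating that expression shows that the family (7) satisfies (5). The last display with $k=d-1$, together with the definition of $\psi_{d-1}$, gives $cf_d^\psi-g_d^\psi=cf_d-g_d$.

The difference $(\bar f,\bar g)=(f-f^\psi,\,g-g^\psi)$ therefore satisfies (5), and
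$$c\bar f_d-\bar g_d=0,\qquad\bar\Delta_k=0\quad(1\le k<d).$$
Take $k=d-1,\dots,1$ in turn. Equation (5) gives $\bar g_k=0$, and then $\bar\Delta_k=0$ gives $\bar f_k=0$. Finally, $\bar\Delta_0'=(d-1)\bar f_1=0$. Hence $\bar\Delta_0=0$ and $\bar f_0-c\bar g_0=0$.

Since $H=1$ at vertices and $H=c^2$ on facets, $H\bar f_k-c\bar g_k$ vanishes $\mu_k$-almost everywhere for every $k$. Step 1 now gives $I_K=0$. ⋄

#### 3.2.3 Completing the proof

*Part (i).* Fix a generic polytope $K$ and $c_0\in(0,1)$. Let $(f,g)$ be the family (3), with its functions $\Delta_k$.

Define $(\hat f,\hat g)$ to equal $(f,g)$ on $[0,c_0)$. On $[c_0,1]$, set $\hat f_d=0$ and all $\hat g_k=0$. Then, for $k=d-1,\dots,0$, set
$$\hat f_k(c)=c\hat f_{k+1}(c)+\Delta_k(c_0)+(j-1)\int_{c_0}^c\hat f_{k+1}(t)\,dt .$$
By construction $\hat\Delta_k$ is continuous at $c_0$ and satisfies (5), so the new family is balanced. Since $\Delta_k(c_0)\ge0$ by Lemma 3, every $\hat f_k$ is nonnegative on $[c_0,1]$. Lemmas 2 and 4 give
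$$\Pr(c<c_0)\ \le\ I_K(\hat f,\hat g)=I_0(\hat f,\hat g)=\Pr\big(R_d^{-1/2}<c_0\big).$$
For $\tau>1$, take $c_0=\tau^{-1/2}$. The first assertion of Lemma 2 then yields
$$\Pr\big(\|v\|^2>\tau\operatorname{dist}(0,K)^2\big)\le\Pr(R_d>\tau).\tag{10}$$
For $\tau\le1$ the right side is one.

Now choose $W$ to contain $b$ and the range of $A$. The set $A\mathcal C-b\subset W$ is closed and convex and avoids the origin. Take a dense sequence in it, and let $K_i$ be a generic polytope within Hausdorff distance $1/i$ of the convex hull of the first $i$ points.

For any Euclidean norm on $W$, the minimum norm point of $K_i$ converges to that of $A\mathcal C-b$. Apply this to $\|\cdot\|$ and to $\|P\cdot\|$. The ratios for $K_i$ converge almost surely to $\rho$, so Fatou's lemma and (10) prove (i).

*Part (ii).* Fix $S$, and let $P$ project on its row space. Let $[A,b]$ be the first $d+1$ columns of a uniformly random orthogonal matrix. Almost surely, the unconstrained sketched solution is $Zb$ with $Z=(SA)^+S$, and its ratio is $1+\|Zb\|^2$.

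Put $Z_0=(PA)^+$. By rotation invariance and Lemma 1, $1+\|Z_0b\|^2\sim R_d$. We have $ZPA=ZA=Z_0A=I$, so (F3) gives
$$Z(I-AA^T)Z^T=ZZ^T-I\ \succeq\ Z_0Z_0^T-I=Z_0(I-AA^T)Z_0^T .$$
Thus, on the orthogonal complement of the range of $A$, the singular values of $Z$ dominate those of $Z_0$. Given $A$, the vector $b$ is uniform on the unit sphere of that complement. Hence $1+\|Zb\|^2$ stochastically dominates $R_d$. This remains true after averaging over $S$.

Consider the NNLS input $(A,\,b+\xi A\mathbf 1)$, where $\mathbf 1$ is the all-ones vector and $\xi>0$. Its optimum is $\xi\mathbf 1$. Its sketched solution is $\xi\mathbf 1+Zb$ whenever that vector is nonnegative, and this has probability tending to one as $\xi\to\infty$. A supremum over inputs is at least the average over $(A,b)$, so both claims follow. ⋄

### 3.3 How many rows are needed?

Theorem 1 gives an exact answer. Let $d<r<n$. Some sketch with $r$ rows achieves $\mathbf E\rho\le1+\epsilon$ on every NNLS input if and only if
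$$r\ \ge\ d+1+\frac{d\,(n-d-1)}{d+\epsilon\,(n-d)} .$$
The same number of rows suffices for every convex constraint on one right hand side.

## 4 Coupled right hand sides

Put $p=r-d\ge2$. For nonnegative random variables, write $Y\lesssim Y'$ if, for each $\delta'>0$, we have $\Pr(Y\le\gamma Y')\ge1-\delta'$ for some $\gamma$ depending only on $\delta'$. For example, $k\lesssim\chi^2_k\lesssim k$.

### 4.1 The upper bound

The argument combines the optimality conditions, used as in [16], with a structural bound in the style of [8].

After a change of variables, $A$ has orthonormal columns. Set
$$M=A^TPA,\qquad \lambda=\lambda_{\min}(M),\qquad \mu=d/\operatorname{tr}M^{-1}\ge\lambda.$$
Let $U=AX_{opt}-B$ and $E=\tilde X-X_{opt}$. The two optimality conditions are
$$\langle A^TU,E\rangle\ge0,\qquad\langle A^TPU+ME,E\rangle\le0 .$$
Since $(\rho-1)\|U\|_F^2=2\langle A^TU,E\rangle+\|E\|_F^2$, they imply
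$$\begin{aligned}\lambda(\rho-1)\|U\|_F^2&\le2\mu\langle A^TU,E\rangle+\langle E,ME\rangle\\&\le2\langle A^T(\mu I-P)U,E\rangle-\langle E,ME\rangle\\&\le\|M^{-1/2}A^T(P-\mu I)U\|_F^2 .\end{aligned}\tag{11}$$

The matrix $\mathbf E[(P-\mu I)AM^{-1}A^T(P-\mu I)]$ commutes with every orthogonal map that preserves the range of $A$. It is therefore a scalar on that range and a scalar on its complement. On the complement the scalar is
$$\frac{\mathbf E\operatorname{tr}(I-M)}{n-d}\le\frac dn.$$
On the range it is
$$\mathbf E\Big(\frac{\operatorname{tr}M}d-\mu\Big)\le\frac rn-\frac{r-d-1}{n-d-1}\le\frac{d+1}n .$$
Here we used Jensen's inequality and $\mathbf E(M^{-1})_{ii}=(n-d-1)/(r-d-1)$. The latter follows from Lemma 1 with $k=d-1$.

By Markov's inequality, the right side of (11) is $\lesssim(d/n)\|U\|_F^2$. By (F4),
$$\lambda\ge\sigma_{\min}(GA)^2/\|G\|^2\gtrsim p^2/(rn).$$
Hence $\rho-1\lesssim rd/p^2$, which is Theorem 2(i). ⋄

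### 4.2 The lower bound

Suppose first that $d/p$ is at most a constant depending on $\delta$. Since $n\ge2r$, we have $R_d-1\gtrsim d/p$. Also $rd/p^2=(d/p)(1+d/p)$. The claim follows from Theorem 1(ii), with a zero second right hand side.

We may therefore assume that $d/p$, and hence $d$, is sufficiently large in terms of $\delta$.

**The input.** Let $A$ be Gaussian, let $x_0=\mathbf 1/\sqrt d$, and let $B=[Ax_0,\,0]$. Constrain $X=[x,y]$ by
$$x\ge0,\qquad y_1=\alpha\langle x_0,x\rangle,\tag{12}$$
where $\alpha$ is chosen below. We add nonnegativity of $y$ at the end.

The equation forces a choice between shrinking $x$ and moving $y_1$. The sketch underestimates the cost of moving $y_1$, because the other coordinates of $y$ can hide the move. Nonnegativity prevents $x$ from being shrunk in a hidden way.

Fix $S$, and write $S^TS=O^T\Lambda O$. Here $O$ has $r$ orthonormal rows, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r>0$. In this subsection $G=OA$, which is an $r\times d$ Gaussian matrix. Let $G_1$ consist of its first $\ell=\lfloor d/2\rfloor$ rows and $G_2$ of the rest. Define
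$$v=\arg\min\{\|SAu\|^2:\ u_1=1\},\qquad s=\|SAv\|^2 .$$
All the estimates below are uniform in $S$.

**The vector $v$ is long.** Write $G=[g,G']$, where $g$ is the first column. Then $v=(1,-Zg)$, where $Z=(G'^T\Lambda G')^{-1}G'^T\Lambda$ is a left inverse of $G'$ independent of $g$. By (F3) and (F1), $\|Zg\|^2$ stochastically dominates $\chi^2_{d-1}/\chi^2_{p+2}$. So $\|v\|^2\gtrsim d/p$.

**Its sketched cost is small.** The affine space $\{u:\ u_1=1,\ G_1u=0\}$ has dimension $d-1-\ell$. By (F2), its distance $h$ from the origin satisfies $h^{-2}\sim\mathrm{Beta}(\frac{d-\ell}2,\frac\ell2)$, so $h\lesssim1$. Given $G_1$, the minimum of $\|G_2u\|^2$ over this space is distributed as $h^2\chi^2_{p+1}$. Hence $s\lesssim p\lambda_\ell$.

Together with (F4), these estimates give a constant $\gamma=\gamma(\delta)$ such that, with probability at least $1-\delta/2$,
$$\|v\|^2\ge\frac d{\gamma p},\qquad s\le\gamma p\lambda_\ell,\qquad\|Ax_0\|^2\le\gamma n,\qquad\sigma_{\min}(A)^2\ge\frac n\gamma .\tag{13}$$
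Set $\alpha^2=d/(16\gamma p)$.

**Shrinking $x$ is visible.** We claim that, for an absolute constant $\theta>0$, with probability at least $1-\delta/4$,
$$\|G_1(x-x_0)\|\ \ge\ \frac{\sqrt d}2-\frac{2\|x\|_1}{\sqrt\theta}\qquad\text{for all }x.\tag{14}$$

Let $\theta\le1/20$, and let $T$ be a set of $\lceil\theta d\rceil$ indices. The squared distance from $G_1x_0$ to the span of the columns of $G_1$ indexed by $T$ is distributed as $(1-|T|/d)\chi^2_{\ell-|T|}$. Its mean exceeds $d/3$. So it is below $d/4$ with probability at most $e^{-\zeta d}$, for an absolute $\zeta>0$ that does not depend on $\theta$.

Choose $\theta$ so small that there are at most $e^{\zeta d/2}$ such sets. For large $d$, with probability at least $1-\delta/4$, all these distances are at least $\sqrt d/2$ and $\|G_1\|\le2\sqrt d$.

Given $x$, let $T$ index its largest entries in absolute value. The remaining entries have Euclidean norm at most $\|x\|_1/\sqrt{\theta d}$. The triangle inequality gives (14).

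**The sketched solution.** Assume (13) and (14). The matrix $[x_0,\alpha v]$ is feasible, and its sketched cost is $\alpha^2s\le d\lambda_\ell/16$. The sketched optimum $[\tilde x,\tilde y]$ costs at least $\lambda_\ell\|G_1(\tilde x-x_0)\|^2$. Therefore
$$\|G_1(\tilde x-x_0)\|\le\sqrt d/4.$$
By (14) and $\tilde x\ge0$,
$$\langle x_0,\tilde x\rangle=\|\tilde x\|_1/\sqrt d\ \ge\ \sqrt\theta/8 .$$
Given $\tilde x$, the optimal second column is $\tilde y=\alpha\langle x_0,\tilde x\rangle v$.

The true optimum is at most $\|Ax_0\|^2$, because $X=0$ is feasible. It is positive, because $[x_0,0]$ is infeasible. Thus
$$\rho\ \ge\ \frac{\|A\tilde y\|^2}{\|Ax_0\|^2}\ \ge\ \frac{\theta}{1024\,\gamma^4}\cdot\frac{d^2}{p^2}.$$
For large $d/p$, this is at least $1+\gamma_2rd/p^2$ with a suitable $\gamma_2(\delta)$. The bound holds with probability at least $1-3\delta/4$ over $A$ and $S$.

**Making $y$ nonnegative.** Replace $B$ by $[Ax_0,\ \xi A\mathbf 1]$, and replace (12) by
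$$X\ge0,\qquad y_1=\xi+\alpha\langle x_0,x\rangle .$$
The matrix $[0,\xi\mathbf 1]$ is feasible, so the true optimum is still at most $\|Ax_0\|^2$. The sketched optimum is $[\tilde x,\ \tilde y+\xi\mathbf 1]$ whenever that matrix is nonnegative. For large $\xi$, this fails with probability below $\delta/4$.

Averaging over $A$ now gives one fixed input on which the bound holds with probability at least $1-\delta$ over $S$. This proves Theorem 2(ii). ⋄

## 5 Conclusions

With one right hand side, convex constraints cost the Haar sketch nothing, and the minimax error distribution for NNLS equals that of ordinary least squares. With two coupled right hand sides, the minimax relative error is larger by a factor of order $r/(r-d)$. The difference matters for sketches with few more than $d$ rows, such as those used in the experiments of [4].

Our lower bounds apply to the Hadamard sketch of [4], conditioned on its number of rows. Our upper bounds are proved only for the Haar sketch, which is slower to apply. We have not determined how closely a fast sketch can approach Theorem 1 near $r=d$, or the sharp constants in Theorem 2.
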